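\documentclass[a4paper,twoside,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Lm}[Tm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}

\title{The exact rate of random sampling stability in Gaussian reproducing kernel subspaces of $L_\nu^p(\mathbb{R}^{2m})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}\ We study random sampling in the subspace of $L_\nu^p(\R^{2m})$ reproduced by the Gaussian (Bargmann--Fock) kernel, with a sample size that is only proportional to the volume. Here $1\le p<\infty$, the weight is moderate, the signals concentrate on a large cube, and $n$ samples are drawn independently from a dilate of a bounded continuous density. Suppose that the least sampling intensity on the cube tends to $\lambda>1$ times the critical density. We prove that the best lower sampling constant is, in probability,
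\[
\exp\Big(-\big(\tfrac p2+o(1)\big)\Big(\frac{m!\,\log n}{\Lambda_m(\lambda)}\Big)^{1/m}\Big),
\qquad
\Lambda_m(\lambda)=\Big(\int_0^1\frac{dt}{(\lambda-t^{m-1})^{1/(m-1)}}\Big)^{1-m},
\]
where $\Lambda_1(\lambda)=\lambda-1$. For $m\ge3$ the constant $\Lambda_m(\lambda)$ has a positive limit as $\lambda\downarrow1$. For Poisson samples of intensity $\lambda>1$, the same constant gives the threshold loss of weight for sampling the whole space, and the Lifshitz tail of the frame operator. The law also holds for sections of positive line bundles over compact complex manifolds.

\medskip
\noindent{\bf MR(2020) Subject Classification:} 94A20, 46E22, 60F10, 32A15.

\section{Introduction}

In several variables, the density of a set does not decide whether it is a stable sampling set, and this is a main reason for choosing the samples at random. Random sampling inequalities are known for trigonometric polynomials \cite{BG1}, bandlimited signals \cite{BG2,BG3}, the short-time Fourier transform \cite{V}, shift-invariant spaces \cite{FX} and reproducing kernel subspaces of $L^p$ \cite{LSX,PS}. Jiang, Zhang and Li \cite{JZL} considered weighted spaces, non-symmetric kernels and samples from a general distribution on $\R^d$.

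For signals concentrated on a cube of side comparable to $R$, the best of these results need a sample size of order $R^d\log R$; see \cite{BG3,LSX}. The same logarithm occurs in least squares approximation \cite{CM,KU}. With only $O(R^d)$ samples there are arbitrarily large holes, so the lower sampling constant must tend to zero, and these results do not say how fast. In this paper we find the exact leading term of its logarithm for the Gaussian kernel, in every even dimension and at every fixed intensity above the critical one.

Let $d=2m$ and identify $\R^d$ with $\C^m$. A weight $\nu$ is called \emph{moderate} if it is continuous and positive and, for some $C_0$,
\begin{equation}\label{mod}
\nu(x+y)\le C_0e^{C_0|x|}\nu(y),\qquad x,y\in\R^d .
\end{equation}
This covers the weights of \cite{JZL}. The kernel
\[
K(x,y)=\exp\big(\pi x\cdot\bar y-\tfrac\pi2|x|^2-\tfrac\pi2|y|^2\big),\qquad |K(x,y)|=e^{-\pi|x-y|^2/2},
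\]
defines an idempotent integral operator on $L^p_\nu(\R^d)$, where $\|f\|_{L^p_\nu}=\|f\nu\|_{L^p}$ and $1\le p<\infty$. Its range is the Fock space
\[
V_{K,p}=\big\{f=Fe^{-\pi|x|^2/2}\in L_\nu^p(\R^d):\ F\text{ is entire}\big\}.
\]
Up to a phase and a reflection, its elements are short-time Fourier transforms with a Gaussian window. The critical density is $K(x,x)=1$ \cite{Li}. The decay hypothesis of \cite{JZL} is stated in terms of $|x|+|y|$ and forces the range to be finite dimensional. Our kernel does not satisfy it, and we take only the formulation of the problem from that paper.

For $C_R=[-R,R]^d$ and $0<\delta<1$, put
\[
V_{K,p}(R,\delta)=\Big\{f\in V_{K,p}:\ \int_{C_R}|f\nu|^p\ge(1-\delta)\|f\|_{L^p_\nu}^p\Big\}.
\]
The best lower sampling constant of the points $x_1,\dots,x_n$ is
\begin{equation}\label{An}
A_n=\inf\Big\{\sum_{j=1}^n|f(x_j)\nu(x_j)|^p:\ f\in V_{K,p}(R,\delta),\ \|f\|_{L^p_\nu}=1\Big\}.
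\end{equation}
For $\lambda>1$ define $\Lambda_1(\lambda)=\lambda-1$ and
\begin{equation}\label{Lam}
\Lambda_m(\lambda)=\Big(\int_0^1(\lambda-t^{m-1})^{-\frac1{m-1}}\,dt\Big)^{1-m}\quad(m\ge2),
\qquad
\kappa_m(\lambda)=\Big(\frac{m!}{\Lambda_m(\lambda)}\Big)^{1/m}\quad(m\ge1).
\end{equation}
For $0<\lambda<1$ put $\Lambda_m(\lambda)=0$ and $\kappa_m(\lambda)=\infty$. The case $\lambda=1$ is not treated.

Let the $x_j$ be independent with density $R^{-d}\rho(x/R)$, where $\rho$ is bounded and continuous and $c_\rho=\min_{C_1}\rho>0$. Our main result, Theorem \ref{main}, says that if $R\to\infty$ and $nc_\rho/R^d\to\lambda>1$, then
\begin{equation}\label{law}
\log A_n=-\big(\tfrac p2\,\kappa_m(\lambda)+o(1)\big)(\log n)^{1/m}\quad\text{in probability}.
\end{equation}
Thus $A_n=n^{-p/(2\lambda-2)+o(1)}$ for $m=1$, and the loss is smaller than any power of $n$ for $m\ge2$. The next two constants are
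\[
\Lambda_2(\lambda)=\frac1{\log\frac{\lambda}{\lambda-1}},\qquad
\Lambda_3(\lambda)=\frac1{\arcsin^2(\lambda^{-1/2})}.
\]
A Gaussian placed in the largest empty ball would give \eqref{law} with $\lambda$ in place of $\Lambda_m(\lambda)$. Since $\Lambda_m(\lambda)<\lambda$, that is not the worst signal. Moreover, $\Lambda_m(1+)=0$ for $m\le2$, whereas
\[
\Lambda_m(1+)=\Big(\frac{m-1}{\pi}\sin\frac{\pi}{m-1}\Big)^{m-1}>0\qquad(m\ge3).
\]
So for $m\ge3$ the rate in \eqref{law} stays bounded as $\lambda\downarrow1$, although it is infinite for $\lambda<1$.

The closest earlier result that we know comes from physics. For $m=1$, Br\'ezin, Gross and Itzykson \cite{BGI} computed the density of states of the lowest Landau level with Poisson point impurities. Their supersymmetric calculation is special to the plane, and the exponent $\lambda-1$ appears in it. For compactly supported impurity potentials in the plane, Erd\H os \cite{E} proved a Lifshitz tail with exponent $\lambda$. To our knowledge, the law \eqref{law} and the constants $\Lambda_m$ for $m\ge2$ are new.

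The proof combines Landau's trace argument \cite{La}, a Bergman function bound of the kind used in \cite{Be,Li}, sample compression from learning theory \cite{FW}, and Talenti's comparison theorem \cite{Ta}. Isoperimetry on level sets was used in Fock spaces by Nicola and Tilli \cite{NT}. The main new step is to assign to a badly sampled signal nested sets $U_\theta$, $0<\theta<1$, such that the density of samples in $U_\theta$ is at most about $\theta^m$, while the volumes of the $U_\theta$ bound the height of the signal.

Section 2 constructs these sets and approximates signals on them by finite dimensional spaces. Section 3 contains a covering lemma and a counting lemma. Section 4 proves matching large deviation bounds on a ball. Section 5 derives the random sampling inequality, and Section 6 gives three further applications.

\section{Approximation on level sets}

In Sections 2--4 we use a rescaled variable $z\in\C^m$ and a large parameter $h$. We write $B_r=\{|z|<r\}$. The symbol $|U|$, all integrals in $z$, and all intensities refer to $\pi^{-m}$ times Lebesgue measure. Thus
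\[
|B_r|=\frac{r^{2m}}{m!},\qquad \int_{\C^m}e^{-t|z|^2}=t^{-m},\qquad \Delta|z|^2=4m .
\]

\begin{Lm}[\cite{Ta}]\label{tal}
Let $U\subset\C^m$ be bounded and open. The solution $\tau_U\in H^1_0(U)$ of $-\Delta\tau_U=4m$ is smooth in $U$ and satisfies $0\le\tau_U\le(m!\,|U|)^{1/m}$.
\end{Lm}

We subtract small multiples of these functions from a subharmonic function, one after another.

\begin{Lm}\label{nest}
Let $\ell\ge1$ and $\sigma>0$, let $J\ge2$ be an integer, and put $\theta_j=1-j/J$. Let $v$ be smooth and subharmonic near $\overline{B_{2\ell}}$, with
\begin{equation}\label{vcond}
v<|z|^2+J^{-2}\ \text{ on }\partial B_{2\ell},\qquad \sup_{B_{2\ell}}\,(v-|z|^2)\ge1 .
\end{equation}
Then there are open sets $B_{2\ell}=U_{-1}\Supset U_0\Supset\dots\Supset U_{J-1}$, possibly empty, and smooth functions $\psi_j$ on $U_{j-1}$, $0\le j<J$, such that
\begin{enumerate}
\item[(i)] $\Delta\psi_j=4m\theta_j$, $\ \psi_j\ge|z|^2$, and $U_j=\{z\in U_{j-1}:v>\psi_j\}$;
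\item[(ii)] $|\{z\in U_j: v-\psi_j\le2\sigma\}|\le2\sigma J^2|B_{2\ell}|$;
\item[(iii)] $\displaystyle\frac1J\sum_{j=1}^{J-1}(m!\,|U_j|)^{1/m}\ge1-\frac{4\ell^2+2}{J}$.
\end{enumerate}
\end{Lm}

\begin{pf}
Put
\[
\psi_0=|z|^2+t_0,\qquad \psi_{j+1}=\psi_j+J^{-1}\tau_{U_j}+t_{j+1}\ \text{ on }U_j,
\]
and define $U_j$ by (i). The numbers $t_j\in[J^{-2},2J^{-2}]$ are chosen successively. By Fubini's theorem, the average over $t_j$ of the left side of (ii) is at most the right side. We choose $t_j$ so that (ii) holds.

By \eqref{vcond}, $U_0\Subset B_{2\ell}$. If $U_j\Subset U_{j-1}$, then $v=\psi_j$ on $\partial U_j$. Since $v-\psi_j\ge J^{-2}$ on $U_{j+1}$, it follows that $U_{j+1}\Subset U_j$. Property (i) is clear.

On $U_{J-1}$ the function $\psi_J=\psi_{J-1}+J^{-1}\tau_{U_{J-1}}$ is harmonic, and $\limsup(v-\psi_J)\le0$ at the boundary. Hence $v\le\psi_J$ on $U_{J-1}$. Also $v\le\psi_j$ on $U_{j-1}\setminus U_j$. Therefore, by Lemma \ref{tal},
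\[
1\le\sup_{B_{2\ell}}\,(v-|z|^2)\le\frac2J+\frac1J\sum_{j=0}^{J-1}(m!\,|U_j|)^{1/m}.
\]
As $(m!\,|U_0|)^{1/m}\le4\ell^2$, this gives (iii).
\end{pf}

The next lemma does not require the weight $\psi$ to be plurisubharmonic.

\begin{Lm}\label{approx}
Let $U\Subset U'$ be bounded open sets, let $\theta,\eps>0$, and let $\psi$ be smooth on $U'$ with $\Delta\psi=4m\theta$. There is a constant $C$ such that, for all large $h$, some space $E$ of continuous functions on $U$ with
\[
\dim E\le(\theta^m|U|+\eps)h^m
\]
has the following property. If $F$ is holomorphic on $U'$ and $g=Fe^{-h\psi/2}$ satisfies $|g|\le1$ on $U'\setminus U$, then $\sup_U|g-g_E|\le Ch^{m/2}$ for some $g_E\in E$.
\end{Lm}

\begin{pf}
Let $\mathcal H$ be the Hilbert space of all $g=Fe^{-h\psi/2}\in L^2(U')$ with $F$ holomorphic. Fix $0<r<\dist(U,\partial U')$ and let $a\in U$. Since $\psi-\theta|z-a|^2$ is harmonic, $|g|^2e^{h\theta|z-a|^2}$ has a subharmonic logarithm, and so is subharmonic. Integrating its spherical means gives
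\[
|g(a)|^2\int_{B_r}e^{-h\theta|z|^2}\le\|g\|^2 .
\]
Thus the diagonal $k(a)=\sup_{\|g\|=1}|g(a)|^2$ of the reproducing kernel of $\mathcal H$ satisfies
\begin{equation}\label{berg}
k(a)\le(1+o(1))(\theta h)^m\quad\text{uniformly for }a\in U .
\end{equation}

Define $0\le S\le I$ on $\mathcal H$ by $\langle Sg,g\rangle=\int_U|g|^2$. Its trace is $\int_Uk$. Let $E$ be spanned by the eigenvectors with eigenvalue greater than $1-\eps'$. Then $\dim E\le(1-\eps')^{-1}\int_Uk$, which gives the dimension bound for a small fixed $\eps'$. A function $g$ as in the statement belongs to $\mathcal H$, and its orthogonal projection $g_E$ onto $E$ satisfies
\[
\eps'\|g-g_E\|^2\le\langle(I-S)g,g\rangle\le|U'| .
\]
Now apply \eqref{berg} to $g-g_E$.
\end{pf}

\section{Covering and counting estimates}

We cover the logarithms of the signals, not the signals themselves. The size of the covering is then independent of $h$. Let $\mathcal U_\ell$ be the class of subharmonic functions $u$ on $B_{3\ell}$ such that
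\[
u\le|z|^2\ \text{ on }B_{3\ell}\setminus B_\ell,\qquad \sup_{B_{3\ell}}\,(u-|z|^2)=1 .
\]

\begin{Lm}\label{net}
Given $\ell,J$ and $\eta>0$, there is a finite set $\mathcal V$ of functions that are smooth and subharmonic near $\overline{B_{2\ell}}$ and satisfy \eqref{vcond}, such that every $u\in\mathcal U_\ell$ has some $v\in\mathcal V$ with
\[
u\le v\ \text{ on }B_{2\ell},\qquad\int_{B_{2\ell}}(v-u)\le\eta .
\]
\end{Lm}

\begin{pf}
The class $\mathcal U_\ell$ is uniformly bounded above, and $\sup_{B_\ell}u\ge1$ for each of its members. Hence it is relatively compact in $L^1_{\rm loc}(B_{3\ell})$ \cite[Theorem 4.1.9]{H}. Let $u_s$ be the convolution of $u$ with a radial mollifier supported in $B_s$, where $s<\ell/2$. Then $u_s$ is subharmonic, $u_s\ge u$, and $u_s\le|z|^2+s^2$ on $\partial B_{2\ell}$. By compactness, $\int_{B_{2\ell}}(u_s-u)\to0$ as $s\to0$, uniformly in $u$.

For fixed $s$ the functions $u_s$ are uniformly bounded and equicontinuous on $\overline{B_{2\ell}}$. Choose a finite $s$-net among them in the uniform norm, and add the constant $s$ to each member. For small $s$, this set has all the stated properties.
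\end{pf}

The following lemma is a form of the sample compression argument \cite{FW}.

\begin{Lm}\label{comp}
Let $X$ be a Poisson process of intensity $\mu$ on a bounded open set $U$. Let $N,q\ge1$ be integers, let $\beta>0$, and let $E$ be a space of continuous functions on $U$ with $\dim E\le N$. Outside an event of probability at most $e^{\mu|U|}(e\mu\beta/q)^q$, the following holds: if some $g\in E$ satisfies
\[
|g|\le1\ \text{ on }X\qquad\text{and}\qquad|\{z\in U:|g(z)|\le N\}|\le\beta,
\]
then $\#X<N+q$.
\end{Lm}

\begin{pf}
For a finite set $Y\subset U$ put
\[
Z(Y)=\Big\{z\in U:\ |\varphi(z)|\le\sum_{y\in Y}|\varphi(y)|\ \text{ for all }\varphi\in E\Big\}.
\]
Consider the evaluations at the points of $X$ as functionals on $E$. Choose among them a basis of their span whose determinant has the largest modulus. Let $Y\subset X$ be the corresponding set, so $\#Y\le N$. By Cramer's rule, $X\subset Z(Y)$. If $g$ exists, then $|g|\le N$ on $Z(Y)$, and hence $|Z(Y)|\le\beta$.

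So if the conclusion fails, $X$ contains a set $Y$ with $|Z(Y)|\le\beta$ and a set of $q$ further points lying in $Z(Y)$. By the multivariate Mecke formula \cite[Theorem 4.4]{LP}, the expected number of such pairs of sets is at most
\[
\sum_{i\ge0}\frac{(\mu|U|)^i}{i!}\cdot\frac{(\mu\beta)^q}{q!}\le e^{\mu|U|}\Big(\frac{e\mu\beta}{q}\Big)^q .
\]
\end{pf}

\section{Large deviations on a ball}

In this section $X$ is a Poisson process of intensity $\lambda h^m$ on $\C^m$, and $\Lambda=\Lambda_m(\lambda)$. For a holomorphic function $F$ we write
\[
w_F(z)=\frac1h\log|F(z)|^2-|z|^2 .
\]

\begin{Tm}\label{upper}
Let $\lambda>1$ and $\ell\ge1$. Let $\mathcal B_h$ be the event that some holomorphic function $F$ on $B_{3\ell}$ satisfies
\[
w_F\le0\ \text{ on }(X\cap B_\ell)\cup(B_{3\ell}\setminus B_\ell),\qquad\sup w_F\ge1 .
\]
Then $\displaystyle\limsup_{h\to\infty}h^{-m}\log\Prob(\mathcal B_h)\le-\Lambda/m!$.
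\end{Tm}

\begin{pf}
Fix $J\ge4\ell^2+2$ and $\eps>0$. Choose positive $\beta,\sigma,\eta$, in this order, so that
\begin{equation}\label{par}
\lambda|B_{2\ell}|+\eps\log\frac{e\lambda\beta}{\eps}\le-\Lambda,\qquad
2\sigma J^2|B_{2\ell}|\le\frac\beta2,\qquad\eta\le\frac{\sigma\beta}2 .
\end{equation}
Take $\mathcal V$ from Lemma \ref{net}. For each $v\in\mathcal V$ fix $U_j$ and $\psi_j$ as in Lemma \ref{nest}. These finitely many objects depend on neither $h$ nor $X$.

Suppose that $\mathcal B_h$ occurs. Multiplying $F$ by a constant in $(0,1]$, we may assume that $\sup w_F=1$. Then $u=h^{-1}\log|F|^2$ lies in $\mathcal U_\ell$. Let $v\in\mathcal V$ correspond to $u$, and let $1\le j\le J-1$. The function $g=Fe^{-h\psi_j/2}$ satisfies $|g|^2=e^{h(u-\psi_j)}$, and has three properties.
\begin{enumerate}
\item[(a)] $|g|\le1$ on $U_{j-1}\setminus U_j$, because $u\le v\le\psi_j$ there.
\item[(b)] $|g|\le1$ on $X\cap U_j$, because $u\le|z|^2\le\psi_j$ there.
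\item[(c)] $|g|\ge e^{\sigma h/2}$ on $U_j$, apart from a set of measure at most $\beta$. Indeed, by \eqref{par}, the subsets of $U_j$ where $v-\psi_j\le2\sigma$ and where $v-u\ge\sigma$ each have measure at most $\beta/2$.
\end{enumerate}

Let $E$ be the space given by Lemma \ref{approx} for $U_j\Subset U_{j-1}$ and $\psi_j$. It does not depend on $X$ or $F$. By (a)--(c), for large $h$ the function $g_E/(1+Ch^{m/2})$ satisfies the hypothesis of Lemma \ref{comp} on $U_j$, with
\[
\mu=\lambda h^m,\qquad N=\lceil(\theta_j^m|U_j|+\eps)h^m\rceil,\qquad q=\lceil\eps h^m\rceil .
\]
By \eqref{par}, the exceptional events for all $v$ and $j$ have total probability at most $J\,\#\mathcal V\,e^{-\Lambda h^m}$. Outside them, $\mathcal B_h$ implies that for some $v\in\mathcal V$,
\begin{equation}\label{few}
\#(X\cap U_j)\le(\theta_j^m|U_j|+3\eps)h^m,\qquad1\le j\le J-1 .
\end{equation}

Fix $v$. To estimate the probability of \eqref{few}, put
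\[
a_j=\log\frac{\theta_{j-1}}{\theta_j}\le\frac1{J\theta_j},\qquad\phi=\sum_ja_j\mathbf 1_{U_j},
\]
where all sums run over $1\le j\le J-1$. Then $\sum_ja_j=\log J$. Since the sets are nested, $1-e^{-\phi}=J^{-1}\sum_j\mathbf 1_{U_j}$. Hence
\[
\E\exp\Big(-\sum_{z\in X}\phi(z)\Big)=\exp\Big(-\frac{\lambda h^m}J\sum_j|U_j|\Big).
\]
By Markov's inequality, the probability of \eqref{few} is at most
\[
\exp\big(-(I-3\eps\log J)h^m\big),\qquad I=\frac1J\sum_j(\lambda-\theta_j^{m-1})|U_j| .
\]
For $m\ge2$, H\"older's inequality gives
\[
\Big(\frac1J\sum_j(m!\,|U_j|)^{1/m}\Big)^m
\le m!\,I\,\Big(\frac1J\sum_j(\lambda-\theta_j^{m-1})^{-\frac1{m-1}}\Big)^{m-1}\le\frac{m!\,I}{\Lambda},
\]
because the integrand in \eqref{Lam} is increasing. For $m=1$ the first and last expressions are equal. By Lemma \ref{nest}(iii),
\[
I\ge\frac{\Lambda}{m!}\Big(1-\frac{4\ell^2+2}{J}\Big)^m .
\]
Sum over $v\in\mathcal V$. Then let $h\to\infty$, $\eps\to0$ and $J\to\infty$, in this order.
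\end{pf}

For the converse we use a radial profile. Put $y=(|z_1|^2,\dots,|z_m|^2)$ and $\|y\|=\sum_iy_i=|z|^2$. Under our measure on $\C^m$, the variable $y$ is distributed by Lebesgue measure on $\R_+^m$, and the arguments of the $z_i$ are independent and uniform. Define $r_0<r_1$ and a nondecreasing function $\Theta:[0,r_1]\to[0,1]$ as follows:
\[
\begin{array}{llll}
\lambda>1,\ m\ge2:&\Theta(r)=(\lambda-\Lambda r^{1-m})_+^{\frac1{m-1}},&r_0=\big(\frac\Lambda\lambda\big)^{\frac1{m-1}},&r_1=\big(\frac\Lambda{\lambda-1}\big)^{\frac1{m-1}};\\[2mm]
\lambda>1,\ m=1:&\Theta(r)=(r/r_1)^{\lambda-1},&r_0=0,&r_1=\frac\lambda{\lambda-1};\\[2mm]
\lambda<1:&\Theta(r)=\lambda^{1/m},&r_0=0,&r_1=\frac1{1-\lambda^{1/m}}.
\end{array}
\]
The map $\Phi(y)=\Theta(\|y\|)y$ is smooth and injective on $\{r_0<\|y\|<r_1\}$. Let $G>0$ be its Jacobian there, and put $G=0$ for $\|y\|\le r_0$. Let $H(t)=t\log(t/\lambda)-t+\lambda$, with $H(0)=\lambda$.

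\begin{Lm}\label{prof}
We have $\displaystyle\int_0^{r_1}(1-\Theta)\,dr=1$ and $\displaystyle\int_{\|y\|<r_1}H(G)\,dy=\frac\Lambda{m!}$.
\end{Lm}

\begin{pf}
For $\lambda<1$ we have $G=\lambda$, and both claims are clear. Let $\lambda>1$. Differentiation gives $r\Theta^{m-1}\Theta'=\Theta(\lambda-\Theta^{m-1})$, so
\[
G=\Theta^{m-1}(\Theta+r\Theta')=\lambda\Theta .
\]
Let $r(t)$, $0<t<1$, be the inverse function of $\Theta$. The definitions give
\[
(\lambda-t^{m-1})\,r(t)^{m-1}=\Lambda,\qquad\int_0^{r_1}(1-\Theta)\,dr=\int_0^1r(t)\,dt=1 .
\]
The set $\{y:\Theta(\|y\|)\le t\}$ has volume $r(t)^m/m!$. The integral of $G$ over it is the volume of its image under $\Phi$, namely $t^mr(t)^m/m!$. Since $H(G)=\lambda(1-\Theta)-G\log(1/\Theta)$, Fubini's theorem yields
\[
\int_{\|y\|<r_1}H(G)\,dy=\int_0^1(\lambda-t^{m-1})\frac{r(t)^m}{m!}\,dt=\frac\Lambda{m!}.
\]
\end{pf}

We also need a standard bound for the Mahler measure.

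\begin{Lm}\label{mahler}
Let $P(t)=\sum_\alpha c_\alpha t^\alpha$ be a polynomial whose exponent vectors all have the same Euclidean length. Then the mean of $\log|P|$ over the unit torus is at least $\log|c_\alpha|$ for each $\alpha$.
\end{Lm}

\begin{pf}
For $|\zeta|=1$, the substitution $t_i\mapsto t_i\zeta^{\alpha_i}$ preserves Haar measure. The resulting polynomial in $\zeta$ has leading coefficient $c_\alpha t^\alpha$, because $\alpha'\cdot\alpha<\alpha\cdot\alpha$ for every other exponent $\alpha'$. Apply Jensen's formula in $\zeta$ and average over $t$.
\end{pf}

\begin{Tm}\label{lower}
Let $\lambda>0$, $\lambda\ne1$, $\ell=\sqrt{r_1}$ and $\eps>0$. For all large $h$, with probability at least $\exp(-(\Lambda/m!+\eps)h^m)$, there is a polynomial $F$ such that
\[
F=0\ \text{ on }X\cap B_\ell,\qquad w_F\le-(|z|-\ell)^2\ \text{ for }|z|\ge\ell,\qquad\sup w_F\ge1-\eps .
\]
\end{Tm}

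\begin{pf}
\emph{Step 1: weighted monomials.} Put $\Psi(r)=r+\int_{\min(r,r_1)}^{r_1}(1-\Theta)$. This function is convex, nondecreasing and $1$-Lipschitz. By Lemma \ref{prof}, $\Psi(0)=1$ and $r_1\ge1$. For a multi-index $\alpha$ let
\[
e_\alpha(z)=M_\alpha^{-1}z^\alpha e^{-h\Psi(|z|^2)/2},
\]
where $M_\alpha>0$ is chosen so that $\sup|e_\alpha|=1$. If $\alpha/h=\Phi(y')$, the concave function $\sum_i\Phi_i(y')\log y_i-\Psi(\|y\|)$ attains its maximum over $\R^m_+$ at $y=y'$. Here terms with $y_i'=0$ are omitted. Hence
\[
-\frac1h\log|e_\alpha(z)|^2=\sum_i\Phi_i(y')\log\frac{y_i'}{y_i}+\Psi(\|y\|)-\Psi(\|y'\|).
\]

Suppose that $y'$ lies in a cube $Q$ of the grid $s\Z^m$, and that $y$ is uniform in $Q$. Then $\E[y_i'\log^+(y_i'/y_i)]\le2s$. Indeed, on a side $[ks,(k+1)s)$ with $k\ge1$ this bound holds pointwise, and on $[0,s)$ the expectation is at most $s\,\E\log(s/y_i)=s$. Since $0\le\Phi_i(y')\le y_i'$, we get
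\begin{equation}\label{diag}
\E\log|e_\alpha(z)|^2\ge-3msh .
\end{equation}

\emph{Step 2: the event.} Let $0<\gamma<1$. Let $\mathcal Q$ be the set of half-open grid cubes whose closures lie in $\{y\in\R^m_+:\|y\|<r_1,\ \|\Phi(y)\|>\gamma\}$. Put
\[
\mathcal A_0=\{\alpha:\|\alpha\|\le\gamma h\},\qquad\mathcal A_Q=\{\alpha:\alpha/h\in\Phi(Q)\},\qquad\mathcal A_1=\bigcup_{Q\in\mathcal Q}\mathcal A_Q .
\]
The sets $\mathcal A_0$ and $\mathcal A_Q$ are pairwise disjoint, and their elements satisfy $\|\alpha\|\le r_1h$. So $N=\#(\mathcal A_0\cup\mathcal A_1)=O(h^m)$. Also $\#\mathcal A_Q=(\int_QG+o(1))h^m$.

Let $\mathcal G$ be the event that, for each $Q\in\mathcal Q$, exactly $\#\mathcal A_Q$ points of $X$ have $y\in Q$, and that $X$ has no other points in $B_\ell$. By Stirling's formula and the convexity of $H$,
\[
\lim_{h\to\infty}-h^{-m}\log\Prob(\mathcal G)\le\int_{\bigcup\mathcal Q}H(G)\,dy+\lambda\vol\Big(\{\|y\|<r_1\}\setminus\bigcup\mathcal Q\Big).
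\]
By Lemma \ref{prof}, the right side is less than $\Lambda/m!+\eps$ if first $\gamma$ and then $s$ is chosen small enough.

\emph{Step 3: a determinant.} Condition on $\mathcal G$. We may label the points of $X\cap B_\ell$ as $z_\alpha$, $\alpha\in\mathcal A_1$, so that they are independent and $z_\alpha$ is uniform on $\{z:y\in Q\}$ for $\alpha\in\mathcal A_Q$. Let
\[
\mathcal D=\det\big(e_\alpha(z_{\alpha'})\big)_{\alpha',\alpha\in\mathcal A_1}.
\]
When the moduli of all coordinates are fixed, $\mathcal D$ is a polynomial in their phases. Different permutations give different exponent vectors of equal length. Lemma \ref{mahler}, applied to the diagonal term, and \eqref{diag} give $\E\log|\mathcal D|^2\ge-3mshN$. Hadamard's inequality gives $|\mathcal D|^2\le N^N$. Apply Markov's inequality to $N\log N-\log|\mathcal D|^2$. For large $h$, with conditional probability at least $1/2$,
\begin{equation}\label{det}
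\log|\mathcal D|^2\ge-7mshN .
\end{equation}

\emph{Step 4: the polynomial.} Assume \eqref{det}. In $\C^{\mathcal A_0\cup\mathcal A_1}$, let $W$ be the span of the rows $(e_\alpha(z_{\alpha'}))_\alpha$, $\alpha'\in\mathcal A_1$. Together with the coordinate vectors $\mathbf e_\alpha$, $\alpha\in\mathcal A_0$, these rows form a matrix with determinant $\pm\mathcal D$. Therefore
\[
|\mathcal D|\le N^{N/2}\prod_{\alpha\in\mathcal A_0}\dist(\mathbf e_\alpha,W).
\]
The ratio $N/\#\mathcal A_0$ is bounded independently of $s$ and $h$. So some $\alpha_0\in\mathcal A_0$ satisfies $\dist(\mathbf e_{\alpha_0},W)^2\ge e^{-C_\gamma sh}$, with $C_\gamma$ independent of $s$ and $h$. By duality there is a unit vector $(c_\alpha)$ with $|c_{\alpha_0}|^2\ge e^{-C_\gamma sh}$ such that
\[
F(z)=N^{-1/2}\sum_\alpha c_\alpha M_\alpha^{-1}z^\alpha
\]
vanishes on $X\cap B_\ell$.

By the Cauchy--Schwarz inequality, $|F|^2\le e^{h\Psi(|z|^2)}$. In particular $w_F\le0$ on $\partial B_\ell$. The degree of $F$ is at most $\ell^2h$. So the maximum principle on complex lines through the origin gives, for $|z|\ge\ell$,
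\[
w_F(z)\le2\ell^2\log\frac{|z|}\ell+\ell^2-|z|^2\le-(|z|-\ell)^2 .
\]

Finally, $M_{\alpha_0}^2\le\sup_rr^{\|\alpha_0\|}e^{-h\Psi(r)}\le r_1^{\gamma h}e^{-h}$, since the supremum is attained in $[0,r_1]$. Cauchy's estimate on the torus $|z_1|^2=\dots=|z_m|^2=\gamma$ now gives
\[
\sup w_F\ge1-\gamma\log\frac{r_1}\gamma-m\gamma-C_\gamma s-\frac{\log N}h .
\]
This exceeds $1-\eps$ if $\gamma$, $s$ and $1/h$ are successively chosen small.
\end{pf}

\section{Random sampling inequality of $V_{K,p}(R,\delta)$}

From now on, integrals and intensities refer to Lebesgue measure, and $D(a,r)=\{x:|x-a|<r\}$. If $f=Fe^{-\pi|x|^2/2}$ and $F_a(\zeta)=F(a+\zeta)e^{-\pi\zeta\cdot\bar a-\pi|a|^2/2}$, then
\begin{equation}\label{transl}
|f(a+\zeta)|=|F_a(\zeta)|e^{-\pi|\zeta|^2/2}.
\end{equation}
So every point can serve as the origin. The subharmonicity of $|F_a|^p$ gives
\begin{equation}\label{mean}
|f(a)|^p\le C\int_{D(a,1)}|f|^p .
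\end{equation}
In the next two lemmas, the constants and the threshold for $h$ do not depend on $a$.

\begin{Lm}\label{locA}
Let $\lambda>1$ and $0<b<\Lambda_m(\lambda)/m!$. There are constants $C,C'$ with the following property. Let $h$ be large, and let $X$ be a Poisson process of intensity at least $\lambda$ on $D=D(a,C'\sqrt h)$. With probability at least $1-e^{-bh^m}$, every $f=Fe^{-\pi|x|^2/2}$ with $F$ holomorphic on $D$ satisfies
\begin{equation}\label{local}
\int_{D(a,\sqrt d)}|f\nu|^p\le e^{C\sqrt h}\Big(e^{ph/2}\sum_{x\in X\cap D}|f(x)\nu(x)|^p+e^{-ph}\int_D|f\nu|^p\Big).
\end{equation}
\end{Lm}

\begin{pf}
By thinning, we may assume that the intensity equals $\lambda$. Choose $\gamma>1$ such that $\lambda\gamma^{-m}>1$ and $b<\Lambda_m(\lambda\gamma^{-m})/m!$. Define $\ell$ by $(1-1/\gamma)\ell^2=3$. Put
\[
x=a+\sqrt{h/(\gamma\pi)}\,z,\qquad\widetilde F(z)=F_a(x-a).
\]
In the normalization of Section 4, the process has intensity $\lambda\gamma^{-m}h^m$. By \eqref{transl},
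\[
e^{hw_{\widetilde F}(z)}=|f(x)|^2e^{-(1-1/\gamma)h|z|^2}=|f(x)|^2e^{-(\gamma-1)\pi|x-a|^2}.
\]

Outside the event $\mathcal B_h$ of Theorem \ref{upper}, the supremum of this function over $B_{3\ell}$ is at most $e^h$ times its supremum over $(X\cap B_\ell)\cup(B_{3\ell}\setminus B_\ell)$. Let $D'$ be the ball that corresponds to $B_{3\ell}$. Then
\[
\sup_{D(a,\sqrt d)}|f|^2\le Ce^h\max\Big\{\max_{X\cap D'}|f|^2,\ e^{-3h}\sup_{D'}|f|^2\Big\}.
\]
With $C'=3\ell$, the ball $D$ contains the $1$-neighbourhood of $D'$. By \eqref{mod}, $\nu$ varies on $D$ by a factor $e^{O(\sqrt h)}$. So \eqref{mean} gives \eqref{local}.
\end{pf}

\begin{Lm}\label{locB}
Let $\lambda>0$, $\lambda\ne1$, $b>\Lambda_m(\lambda)/m!$ and $0<\eps<1$. Let $h$ be large, and let $X$ be a Poisson process of intensity at most $\lambda$ on $D=D(a,\sqrt{r_1h/\pi})$. On an event of probability at least $e^{-bh^m}$, determined by $X\cap D$, there is an $f=Fe^{-\pi|x|^2/2}$ with $F$ entire that vanishes on $X\cap D$ and satisfies, for every moderate weight $\nu$,
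\begin{align}
\int_{\R^d}|f\nu|^p&\ge\nu(a)^pe^{p(1-\eps)h/2-C_\nu\sqrt h},\label{big}\\
\sum_{k\in\Z^d}\ \sup_{(k+[0,1]^d)\setminus D}|f\nu|^p&\le\nu(a)^pe^{C_\nu\sqrt h}.\label{tail}
\end{align}
\end{Lm}

\begin{pf}
Removing points only helps, so we may assume that the intensity equals $\lambda$. Apply Theorem \ref{lower} with $x=a+\sqrt{h/\pi}\,z$, and use \eqref{transl}. We obtain $f$ that vanishes on $X\cap D$, with $\sup_D|f|\ge e^{(1-\eps)h/2}$ and
\[
|f(x)|\le e^{-\pi\dist(x,D)^2/2},\qquad x\notin D.
\]
The two estimates now follow from \eqref{mod} and \eqref{mean}.
\end{pf}

\begin{Tm}\label{main}
Let $1\le p<\infty$ and $0<\delta<1$, and let $\nu$ be moderate. Let $\rho$ be a bounded continuous probability density on $\R^d$ with $c_\rho=\min_{C_1}\rho>0$. Draw $x_1,\dots,x_n$ independently with density $R^{-d}\rho(x/R)$. Suppose that $R\to\infty$ and $nc_\rho/R^d\to\lambda$, where $0<\lambda<\infty$ and $\lambda\ne1$. Then the best constant \eqref{An} satisfies
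\[
\frac{-\log A_n}{(\log n)^{1/m}}\longrightarrow\frac p2\,\kappa_m(\lambda)\quad\text{in probability}.
\]
In particular, if $\lambda>1$ and $c>\kappa_m(\lambda)$, then with probability tending to one,
\begin{equation}\label{ineq}
e^{-\frac{pc}2(\log n)^{1/m}}\|f\|_{L^p_\nu}^p\le\sum_{j=1}^n|f(x_j)\nu(x_j)|^p\le C(\log n)\|f\|_{L^p_\nu}^p
\end{equation}
for all $f\in V_{K,p}(R,\delta)$. If $c<\kappa_m(\lambda)$, then with probability tending to one the left inequality fails for some $f\in V_{K,p}(R,\delta)$.
\end{Tm}

\begin{pf}
Extend the sample to an infinite independent sequence. For a small $\eps_0>0$, let $X_\pm$ consist of its first $N_\pm$ terms, where $N_\pm$ is Poisson with mean $(1\pm\eps_0)n$ and independent of the sequence. Then $X_\pm$ is a Poisson process with intensity $(1\pm\eps_0)nR^{-d}\rho(x/R)$. With probability tending to one,
\[
X_-\subset\{x_1,\dots,x_n\}\subset X_+ .
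\]
The expected number of $k$-element subsets of the sample lying in one unit lattice cube is at most $\binom nk(\|\rho\|_\infty R^{-d})^{k-1}\le nC^k/k!$. So, with probability tending to one,
\begin{equation}\label{index}
\text{every unit lattice cube contains at most $\log n$ of the }x_j .
\end{equation}
Together with \eqref{mean}, this gives the right inequality of \eqref{ineq}. In the rest of the proof, $h=c(\log n)^{1/m}$.

Suppose that $\lambda>1$ and $c>\kappa_m(\lambda)$. By continuity, choose $\lambda'\in(1,\lambda)$ and $b<\Lambda_m(\lambda')/m!$ with $bc^m>1$. For small $\eps_0$ and large $R$, the intensity of $X_-$ is at least $\lambda'$ on $C_{R+1+C'\sqrt h}$, because $\rho$ is continuous and $\sqrt h=o(R)$. Apply Lemma \ref{locA} at all points $a\in\Z^d\cap C_{R+1}$. The probability that \eqref{local} fails at one of them is $O(n^{1-bc^m})$, which tends to zero.

The balls $D(a,\sqrt d)$ cover $C_R$, and each point lies in $O(h^m)$ of the balls $D(a,C'\sqrt h)$. Summing \eqref{local}, we obtain for all $f\in V_{K,p}(R,\delta)$
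\[
(1-\delta)\|f\|_{L^p_\nu}^p\le e^{ph/2+C\sqrt h}\sum_{j=1}^n|f(x_j)\nu(x_j)|^p+e^{-ph+C\sqrt h}\|f\|_{L^p_\nu}^p .
\]
Hence $A_n\ge e^{-ph/2-O(\sqrt h)}$ with probability tending to one.

Now suppose that $0<c<\kappa_m(\lambda)$. Choose $\lambda'>\lambda$, on the same side of $1$ as $\lambda$, and $b>\Lambda_m(\lambda')/m!$ with $bc^m<1$. For small $\eps_0$ there is a cube $Q\subset C_1$ such that, for large $R$, the intensity of $X_+$ is at most $\lambda'$ on $RQ$. The cube $RQ$ contains at least $n/(Ch^m)$ disjoint balls of radius $\sqrt{r_1h/\pi}$. The events of Lemma \ref{locB} for these balls are independent. The probability that none of them occurs is at most
\[
\exp\big(-n^{1-bc^m}/(Ch^m)\big)\longrightarrow0 .
\]
Let $f$ be the function given by one that occurs. By \eqref{big} and \eqref{tail}, $f\in V_{K,p}(R,\delta)$ for large $R$. By \eqref{tail} and \eqref{index},
\[
\sum_{j=1}^n|f(x_j)\nu(x_j)|^p\le(\log n)\,\nu(a)^pe^{C\sqrt h}.
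\]
Since $\log n=O(h^m)$, we get $A_n\le e^{-p(1-\eps)h/2+O(\sqrt h)}$. As $\eps$ and $c$ were arbitrary, the theorem follows.
\end{pf}

\section{Further applications}

A Poisson process of constant intensity has arbitrarily large holes, so it is not a stable sampling set; compare \cite{BG2}. The first application says how much weight must be given up to restore the lower inequality on the whole space.

\begin{Tm}\label{whole}
Let $1\le p<\infty$, let $\nu$ be moderate, and let $X$ be a Poisson process of intensity $\lambda>1$ on $\R^d$. For $c>0$ put $W_c(x)=\exp\big(\frac c2(d\log(e+|x|))^{1/m}\big)$. If $c>\kappa_m(\lambda)$, then almost surely there is a constant $C_X$ such that
\[
\|f\|_{L^p_\nu}^p\le C_X\sum_{x\in X}|f(x)\nu(x)W_c(x)|^p\qquad\text{for all }f\in V_{K,p}.
\]
If $c<\kappa_m(\lambda)$, then almost surely there is no such constant.
\end{Tm}

\begin{pf}
Let $\kappa_m(\lambda)<c'<c$, and choose $b<\Lambda_m(\lambda)/m!$ with $bc'^m>1$. For large $r$, apply Lemma \ref{locA} at each $a\in\Z^d$ with $h(a)=c'(d\log(r+|a|))^{1/m}$. The total probability of failure is at most $\sum_a(r+|a|)^{-dbc'^m}$, which tends to zero as $r\to\infty$.

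If $x\in D(a,C'\sqrt{h(a)})$, then $h(a)=h(x)+O(1)$, and for a given $x$ there are $O(h(x)^m)$ such points $a$. For large $r$, summing \eqref{local} therefore gives
\[
\|f\|_{L^p_\nu}^p\le\sum_{x\in X}e^{ph(x)/2+C\sqrt{h(x)}}|f(x)\nu(x)|^p+\tfrac12\|f\|_{L^p_\nu}^p .
\]
The exponential is at most $C_rW_c(x)^p$. This proves the first claim.

Let $c<c'<\kappa_m(\lambda)$, $R=2^i$ and $h=c'(d\log R)^{1/m}$. As in the proof of Theorem \ref{main}, the event of Lemma \ref{locB} occurs for some ball in $C_R$ with probability tending to one. So almost surely it does so for infinitely many $i$. By the Borel--Cantelli lemma, almost surely $\#(X\cap(k+[0,1]^d))=O(\log(e+|k|))$. Use \eqref{big} with the weight $\nu$, and \eqref{tail} with the moderate weight $\nu W_c\log(e+|x|)$. For the corresponding functions,
\[
\sum_{x\in X}|f(x)\nu(x)W_c(x)|^p\le\exp\Big(\frac{ph}2\Big(\frac c{c'}-1+\eps\Big)+O(\sqrt h)\Big)\|f\|_{L^p_\nu}^p .
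\]
For small $\eps$ the factor on the right tends to zero.
\end{pf}

Next let $p=2$ and $\nu=1$, and keep the same process $X$. The form $q(f)=\sum_{x\in X}|f(x)|^2$ is closed on $V_{K,2}$, and almost surely it is finite on every function $K(\cdot,y)$. It therefore defines a nonnegative self-adjoint operator, the frame operator of $X$. This is also the Hamiltonian of the lowest Landau level with point impurities. Let $\Pi_t(x,y)$ be the kernel of its spectral projection for $[0,t]$. The integrated density of states is $\mathcal N(t)=\E\,\Pi_t(0,0)$.

\begin{Tm}\label{ids}
For $\lambda>1$,
\[
\lim_{t\downarrow0}\frac{\log\mathcal N(t)}{|\log t|^m}=-\frac{\Lambda_m(\lambda)}{m!}.
\]
\end{Tm}

For $m=1$ this recovers the exponent found in \cite{BGI}.

\medskip
\begin{pf}
By \eqref{transl}, the joint law of $X$ and $|\Pi_t|$ is invariant under translations. We have
\[
\int|\Pi_t(x,y)|^2dy=\Pi_t(x,x)\le1,\qquad\sum_{x\in X}|\Pi_t(x,y)|^2=q(\Pi_t(\cdot,y))\le t\,\Pi_t(y,y).
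\]
The measure on $\R^d\times\R^d$ that gives $A\times B$ the mass $\E\sum_{x\in X\cap A}\int_B|\Pi_t(x,y)|^2dy$ is invariant under diagonal translations. So its two marginals coincide. Hence, for every ball $D$,
\[
\E\sum_{x\in X\cap D}\Pi_t(x,x)\le t\,\mathcal N(t)\vol(D).
\]

Let $b<\Lambda_m(\lambda)/m!$ and $h=(1-\eps)|\log t|$. Sum \eqref{local} over an orthonormal basis of the range of $\Pi_t$ and take expectations, using $\Pi_t(x,x)\le1$ on the exceptional event. This gives
\[
\mathcal N(t)\le e^{-bh^m}+e^{C\sqrt h}\big(e^ht+e^{-2h}\big)\mathcal N(t).
\]
Thus $\mathcal N(t)\le2e^{-bh^m}$ for small $t$.

Now let $b>\Lambda_m(\lambda)/m!$ and $h=\frac{1+\eps}{1-\eps}|\log t|$. Take $D$ and $f$ from Lemma \ref{locB}. Given $X\cap D$, the expectation of $q(f)$ is at most $\lambda e^{C\sqrt h}$, by \eqref{tail}. So with probability at least $\frac12e^{-bh^m}$ there is a unit vector $f$ with $q(f)=o(t)$ and $\int_D|f|^2=1-o(1)$. Then $\|f-\Pi_tf\|^2\le q(f)/t=o(1)$, and
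\[
\int_D\Pi_t(x,x)\,dx\ge\int_D|\Pi_tf|^2\ge\tfrac12 .
\]
Hence $\vol(D)\mathcal N(t)\ge\frac14e^{-bh^m}$. Let $\eps\to0$ and $b\to\Lambda_m(\lambda)/m!$ in both bounds.
\end{pf}

Finally, Theorem \ref{upper} needs holomorphy only on a ball. So the law \eqref{law} extends to spaces that are Gaussian only at small scales.

\begin{Tm}\label{bundle}
Let $\mathcal L$ be a holomorphic line bundle with a smooth metric of positive curvature over a compact complex manifold $M$ of dimension $m$. Let $\mu=c_1(\mathcal L)^m/m!$, where $c_1(\mathcal L)$ is the Chern form. Draw $x_1,\dots,x_n$ independently with a continuous positive density $\rho$ with respect to $\mu$. Suppose that $k\to\infty$ and $nk^{-m}\min\rho\to\lambda\in(1,\infty)$. Then, for $1\le p<\infty$, the law \eqref{law} holds for
\[
A_n=\inf_{0\ne s\in H^0(M,\mathcal L^k)}\frac{\sum_{j=1}^n|s(x_j)|^p}{k^m\int_M|s|^p\,d\mu}.
\]
\end{Tm}

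\begin{pf}
At each $a\in M$ there are holomorphic coordinates $\zeta$, $|\zeta|<r$, and a holomorphic frame $e$ of $\mathcal L$ such that
\[
|e|^2=e^{-\pi|\zeta|^2+O(|\zeta|^3)}\le e^{-\pi|\zeta|^2/2},\qquad d\mu=(1+O(|\zeta|))\,d\zeta ,
\]
with $r$ and the error terms uniform in $a$. Put $x=\sqrt k\,\zeta$ and $h=c(\log n)^{1/m}$. For $|x|=O(\sqrt h)$, a section $s=F(x)e^k$ satisfies
\[
|s|=(1+o(1))|F(x)|e^{-\pi|x|^2/2},\qquad k^md\mu=(1+o(1))\,dx .
\]
The lower bound for $A_n$ now follows as in Theorem \ref{main}. We sum \eqref{local} over a maximal $k^{-1/2}$-separated set of centres, which has $O(n)$ elements.

For the upper bound, take at least $n/(Ch^m)$ disjoint coordinate balls $|x|<\sqrt{r_1h/\pi}$ near a minimum of $\rho$. As in Theorem \ref{main}, if $c<\kappa_m(\lambda)$ then, with probability tending to one, Theorem \ref{lower} provides a polynomial $F$ on one of them. The bound on $w_F$ gives $|F(x)|^2\le e^{C\sqrt h|x|}$ outside that ball. Hence $|Fe^k|^2\le e^{-\pi|x|^2/4}$ for $C''\sqrt h\le|x|<r\sqrt k$, where $C''$ is a large constant.

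Let $\chi$ be a smooth cutoff supported in the chart and equal to $1$ for $|\zeta|<r/2$. Then $\bar\partial(\chi Fe^k)$ is exponentially small in $k$. By H\"ormander's $L^2$ estimate, used as in the construction of peak sections \cite{Ti}, there is an $s\in H^0(M,\mathcal L^k)$ such that $\|s-\chi Fe^k\|_{L^2}$ is exponentially small in $k$. Apply the mean value inequality on balls of radius $k^{-1/2}$, to $s-Fe^k$ at points with $|\zeta|<r/4$ and to $s$ at all other points. It shows that $\sup_M|s-\chi Fe^k|$ is exponentially small as well.

So the estimates \eqref{big}, \eqref{tail} and \eqref{index} apply as before, and the correction contributes $o(1)$ to $\sum_j|s(x_j)|^p$. We obtain $A_n\le e^{-p(1-\eps)h/2+O(\sqrt h)}$.
\end{pf}

For example, take an orthonormal basis of the homogeneous polynomials of degree $k$ on the unit sphere of $\C^{m+1}$, a space of dimension $N=\binom{k+m}m$. Evaluate it at $n\sim\lambda N$ independent uniform points of the sphere, with $\lambda>1$. By Theorem \ref{bundle} and \eqref{index}, the resulting least squares matrix has condition number
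\[
\exp\Big(\big(\tfrac12\kappa_m(\lambda)+o(1)\big)(\log N)^{1/m}\Big)
\]
in probability as $k\to\infty$.

\end{document}
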